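# Neural Contextual Bandits with Unknown Norm: The Optimal Regret Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb et al. (2023) state regret bounds of $\tilde O(\sqrt{KT})$ and $\tilde O(\sqrt{KL^*}+K)$ for Neural Contextual Bandits (NeuCBs), where $L^*$ is the loss of the best policy. They allow an arbitrary mean function $h$ and ask only that the Neural Tangent Kernel (NTK) be positive definite. We observe that no algorithm attains these bounds, because regret must depend on the complexity of $h$. Measuring complexity by the NTK norm $S$, we determine what can be attained under the same assumptions when $S$ is unknown.

We first give a polynomial-time online regression algorithm with cumulative error
$$\sum_t\frac{(\hat y_t-h(x_t))^4}{\hat y_t+h(x_t)}\le S^2\,\mathrm{polylog}(T).$$
For any $\kappa\in(0,1/2]$, it yields bandit regret $7\kappa L^*+\tilde O((KS^2T^2/\kappa)^{1/3})$ against adaptive contexts, for all $S\ge1$ at once. A lower bound shows that this trade-off is optimal up to logarithms. In particular, an algorithm that is optimal at $S=1$ must pay $S^{2/3}K^{1/4}T^{3/4}$, although $S^{1/2}K^{1/4}T^{3/4}$ is possible when $S$ is known. For contexts fixed in advance and $T\ge K^5$, a second algorithm attains the latter rate without knowing $S$.

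## 1 Introduction

In a contextual bandit, a learner sees $K$ context vectors in each of $T$ rounds, picks one, and observes only the loss of that choice. When the mean loss is nonlinear in the context, it is natural to model it by a neural network. The usual analyses pass through the NTK and give bounds that grow with its effective dimension $\tilde d$ (Zhou et al., 2020; Zhang et al., 2021).

Another route reduces the problem to online regression (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster and Krishnamurthy, 2021). Deb et al. (2023) took this route in search of a guarantee with four features: no dependence on $\tilde d$, validity for adaptive contexts, improvement when $L^*$ is small, and no prior knowledge of $h$. We find the best guarantee with these features, as a function of the NTK norm and up to logarithmic factors.

### 1.1 Gaps in Existing Guarantees

1. **NeuSquareCB and NeuFastCB (Deb et al., 2023).** The stated bounds cannot hold. Under their assumptions, every learner has regret at least $T/2$ on some instance with $L^*=0$ (Appendix A).

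2. **Bounds that depend on dimension.** NeuralUCB and NeuralTS need a bound on $S$, and their guarantees can be linear in $T$ when $\tilde d$ is large. For adaptive contexts in $\mathbb R^d$ with $K\le d$, Jin (2026) obtains the optimal rate $\tilde O(K^{1/4}\sqrt{dT})$. That algorithm uses a known norm bound and is not polynomial-time.

3. **Dimension-free reductions.** SquareCB has regret $O(\sqrt{KS}\,T^{3/4})$ when $S$ is known. With a parameter-free oracle and exploration tuned for $S=1$, its bound becomes $\tilde O(S\sqrt K\,T^{3/4})$. FastCB gives $\tilde O(\sqrt{KL^*}\,T^{1/4}+K\sqrt T)$ for special classes, such as sigmoids of bounded linear functions. That rate is unattainable for general functions of bounded norm (Proposition 4.5).

| Algorithm | Regret, up to logarithms | Contexts | Needs $S$ |
|---|---|---|---|
| NeuralUCB | $\tilde d\sqrt T+S\sqrt{\tilde dT}$ | arbitrary | yes |
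| SquareCB | $S^{1/2}K^{1/2}T^{3/4}$ | adaptive | yes |
| SquareCB | $SK^{1/2}T^{3/4}$ | adaptive | no |
| Theorem 4.1 | $\kappa L^*+(KS^2T^2/\kappa)^{1/3}$ | adaptive | no |
| Corollary 4.2(a) | $S^{2/3}K^{1/4}T^{3/4}$ | adaptive | no |
| Theorem 4.6 | $S^{1/2}K^{1/4}T^{3/4}+(KT)^{2/3}$ | oblivious | no |

*Table 1: Comparison with earlier bounds.*

### 1.2 Our Contributions

1. **Polylogarithmic regression error.** Cumulative error is polylogarithmic in $T$ when measured by a fourth power, even after division by the size of the mean (Theorem 3.1). No smaller power has this property.

2. **First-order regret with unknown norm.** We convert this into a bandit guarantee that adapts to both $S$ and $L^*$ (Theorem 4.1).

3. **A matching lower bound.** Theorem 4.3 bounds the regret at norm $S$ in terms of the regret at norm $1$. It follows that for any competing algorithm, a single choice of $\kappa$ matches its worst-case regret at every $S\ge1$, up to logarithms.

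4. **Oblivious contexts.** The cost of an unknown norm disappears when contexts are fixed in advance and $T\ge K^5$ (Theorem 4.6). This result needs no assumption on the NTK.

## 2 Neural Online Regression: Setting and Formulation

**Problem formulation.** In round $t\in[T]$ the learner receives $x_t\in\mathcal X$, predicts $\hat y_t\in[0,1]$, and observes $y_t\in[0,1]$. The input may depend on the entire past.

**Assumption 1 (Realizability).** There is a function $h:\mathcal X\to[0,1]$ such that $y_t$ has conditional mean $h(x_t)$ given the past and $x_t$.

**Neural architecture.** Let $f(\theta;x)$ be a network of any width and depth, differentiable in $\theta$. We condition on its initialization $\theta_0$ and put
$$\psi(x)=\nabla_\theta f(\theta_0;x)/\varrho,\qquad \varrho=\sup_{x\in\mathcal X}\|\nabla_\theta f(\theta_0;x)\|.$$
Thus $\|\psi(x)\|\le1$, and $k(x,x')=\langle\psi(x),\psi(x')\rangle$ is the normalized NTK. Our algorithms predict with the linearized network $\langle w,\psi(x)\rangle$. They can be run through $k$ alone, so they also apply to the infinite-width NTK.

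**Definition 2.1 (NTK norm).** An instance has *norm at most $S$* if, almost surely, some $w^*$ with $\|w^*\|\le S$ satisfies $\langle w^*,\psi(x)\rangle=h(x)$ at every presented context.

**Remark 2.1.** This definition adds no assumption to those of Deb et al. Suppose the kernel matrix $H$ of the $n$ presented contexts satisfies $H\succeq\lambda_0I$, and let $\mathbf h$ list the values of $h$. The least-norm interpolant then has squared norm $\mathbf h^\top H^{-1}\mathbf h\le n/\lambda_0$. This is the quantity used by Zhou et al. (2020).

**Notation.** Throughout, $K,T\ge2$, $S\ge1$ and $J=\lceil\log_2T\rceil+2$. The letters $c,C$ denote positive absolute constants. In the regression problem we write $\psi_t=\psi(x_t)$, $h_t=h(x_t)$ and $e_t=\hat y_t-h_t$. We measure error by
$$D(u,v)=\frac{(u-v)^4}{u+v},\qquad D(0,0)=0.$$
This is the squared error multiplied by the triangular discrimination used in the analysis of FastCB.

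## 3 Neural Online Regression: Error Bounds

The algorithm uses the shortest weight vector whose residuals pass a family of linear tests. The test attached to time $t$ uses only outputs observed after $t$. This keeps it valid when $x_t$ depends on earlier noise.

Fix $\delta\in(0,1)$ and let $\iota=\ln(4J^2T/\delta)$. For each pair $\epsilon\le\mu$ in the grid $\{2^{-j}:0\le j\le J-2\}$, define
$$\alpha=\frac{\epsilon}{48J\mu},\qquad \eta=\frac{\alpha^2\mu}{\iota},\qquad \mathcal T_\mu=\{t:\hat y_t\le\mu\}.$$
Let $P_r=I-\eta\psi_r\psi_r^\top$ for $r\in\mathcal T_\mu$, and $P_r=I$ otherwise. For $t<s$, both in $\mathcal T_\mu$, put
$$\omega_{t,s}=\eta\langle\psi_t,P_{t+1}\cdots P_{s-1}\psi_s\rangle,\qquad \pi_{t,s}=\omega_{t,s}^2/\eta.$$
All other entries of $\omega$ and $\pi$ are zero. The test with indices $t<u$ is
$$\Big|\sum_{s=t+1}^u\omega_{t,s}\big(y_s-\langle w,\psi_s\rangle\big)\Big|\le\alpha\Big(5\mu+2\sum_{s=t+1}^u\pi_{t,s}y_s\Big).\tag{1}$$

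> **Algorithm 1.** Let $\mathcal C_n$ be the set of $w$ satisfying (1) for all grid pairs and all $t<u\le n$. Let $w_n$ be its least-norm element, or $0$ if it is empty. In round $t$, predict $\langle w_{t-1},\psi_t\rangle$ clipped to $[0,1]$.

Each $w_n$ solves a convex quadratic program in the span of $\psi_1,\dots,\psi_n$ with $O(T^2J^2)$ constraints. The algorithm does not use $S$.

**Theorem 3.1 (Regression error).** *Under Assumption 1, on any instance of norm at most $S$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\sum_{t=1}^TD(\hat y_t,h_t)\le CS^2\log^6T\,\log(T/\delta).$$

*Proof sketch.* Appendix C gives the full proof, in four steps.

1. **The truth passes every test.** At $w^*$, the sum on the left of (1) is a martingale in $u$.
2. **Feasible vectors agree on the past.** Their predictions differ by a small uniform term plus a square-summable term.
3. **Past agreement controls online error.** The sets $\mathcal C_n$ are nested, so the squared displacements of $w_n$ over disjoint intervals sum to at most $S^2$. We apply this on dyadic intervals.
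4. **Large errors are rare.** Only $\tilde O(S^2\mu/\epsilon^4)$ rounds have $\hat y_t\le\mu$ and $|e_t|\ge2\epsilon$.

**Remark 3.1.** The exponent four cannot be lowered. Take $\sqrt T$ orthogonal directions, show each $\sqrt T$ times, and give them means $\frac12\pm T^{-1/4}/8$ with random signs. With one shared coordinate for the constant, the norm is $O(1)$. By Pinsker's inequality, every prediction is off by $\Omega(T^{-1/4})$ with constant probability. Hence $\mathbb E\sum_t|e_t|^q=\Omega(T^{1-q/4})$.

## 4 Neural Contextual Bandits: Formulation and Regret Bounds

In round $t$ the learner sees $x_{t,1},\dots,x_{t,K}$, chooses $a_t$, and observes $y_{t,a_t}\in[0,1]$. Assumption 1 now says that this output has conditional mean $h(x_{t,a_t})$ given the past, the contexts and $a_t$. Define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(h(x_{t,a_t})-\min_ah(x_{t,a})\Big),\qquad L^*=\mathbb E\sum_{t=1}^T\min_ah(x_{t,a}).$$

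### 4.1 Regret Bounds for Adaptive Contexts

We combine Algorithm 1 with the sampling rule of Foster and Krishnamurthy (2021).

> **Algorithm 2** (parameter $\kappa\in(0,1/2]$). In each round:
> 1. Compute the prediction $\hat y_a$ of Algorithm 1 for each arm, and choose $b\in\arg\min_a\hat y_a$.
> 2. For $a\ne b$, set $p_a=\dfrac{\kappa\hat y_b}{K(\kappa\hat y_b+\hat y_a-\hat y_b)}$, with $p_a=0$ if $\hat y_b=0$. Give the remaining mass to $b$.
> 3. Play $a_t\sim p$ and pass $(x_{t,a_t},y_{t,a_t})$ to Algorithm 1, run with $\delta=1/T$.

**Theorem 4.1 (Regret with unknown norm).** *Under Assumption 1, for every $S\ge1$ and every instance of norm at most $S$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le7\kappa L^*+C\Big(\frac{KS^2T^2}{\kappa}\Big)^{1/3}\log^{7/3}T.$$

The proof is in Appendix D.1. Substituting two values of $\kappa$ gives the following.

**Corollary 4.2.**

*(a) If $K\le T$, then $\kappa=\frac12(K/T)^{1/4}$ gives $\mathrm{Reg}(T)=\tilde O(S^{2/3}K^{1/4}T^{3/4})$ for all $S\ge1$.*

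*(b) If $S$ and a bound $L\ge L^*$ are known, then $\kappa=\min\{\frac12,(KS^2T^2/L^3)^{1/4}\}$ gives*
$$\mathrm{Reg}(T)=\tilde O\big((KS^2LT^2)^{1/4}+(KS^2T^2)^{1/3}\big).$$

### 4.2 Lower Bounds

Fix $d\ge3KT+2$. Let $\mathcal I(S,L)$ consist of the instances with the following properties:

- Contexts are unit vectors in $\mathbb R^d$, possibly chosen adaptively, with Gram matrix at least $I/2$.
- Outputs are Bernoulli with mean $h(x)=\langle\vartheta,x\rangle$, where $\|\vartheta\|\le S$.
- $L^*\le L$.

For a given algorithm, let $R(S,L)$ be its worst regret over $\mathcal I(S,L)$.

**Remark 4.1 (These are NeuCB instances).** Suppose $k(x,x')-c_k\langle x,x'\rangle$ is a positive semidefinite kernel on the sphere, for some $c_k>0$. Then each instance above has $H\succeq c_kI/2$ and NTK norm at most $S/\sqrt{c_k}$. The infinite-width two-layer ReLU kernel has $c_k=1/2$.

Finite networks give examples too. Take the architecture of Deb et al. with an activation satisfying $\phi(0)=0\ne\phi'(0)$ and a large enough input dimension. Let $\mathcal X$ be the unit sphere in the null space of the initial first-layer matrix. All hidden units vanish there, so only the first-layer gradient is nonzero. It equals a fixed vector times $x^\top$, which gives $k(x,x')=\langle x,x'\rangle$.

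**Theorem 4.3 (The trade-off is necessary).** *For every algorithm, every $S\ge1$ and every $0<L\le T$,*
$$R(S,L)\ge c\min\Big\{L,\ \Big(\frac{KS^2LT^2}{R(1,L)}\Big)^{1/3}\Big\}.$$

To compare with the upper bound, take a budget $B$ with $(KLT^2)^{1/4}\le B\le L/2$ and set $\kappa=B/L$. Theorem 4.1 gives regret $\tilde O(B)$ at norm $1$ and $\tilde O(B+(KS^2LT^2/B)^{1/3})$ at norm $S$. Theorem 4.3 shows that the second term is forced as long as it is at most $L$. For $L=T$ we obtain a complete characterization.

**Corollary 4.4 (Pareto optimality).** *Given any algorithm, run Algorithm 2 with $\kappa=R(1,T)/(2T)$. For all $S\ge1$ at once, its regret on instances of norm at most $S$ is at most $C\,R(S,T)\log^{7/3}T$.*

*Proof.* Regret never exceeds $T$, and $R(S,T)\ge R(1,T)$. Combine these facts with Theorems 4.1 and 4.3. ∎

The bound for a known norm is also tight, over the whole range of $L$.

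**Proposition 4.5.** *Let $1\le S^2\le T/K$ and $0\le L\le T$. Every algorithm has regret at least*
$$c\big((KS^2LT^2)^{1/4}+(KS^2T^2)^{1/3}\big)$$
*on some instance in $\mathcal I(S,L)$ whose contexts are fixed in advance.*

Both lower bounds are proved in Appendix E.

### 4.3 Regret Bounds for Oblivious Contexts

**Assumption 2.** The contexts are fixed in advance. The vectors $(y_{t,a})_{a\in[K]}$ are independent across rounds, with means $h(x_{t,a})$.

Under this assumption, the learner can estimate the norm of what it has learned and explore accordingly. It trains two weight vectors on disjoint samples. Their inner product estimates the squared norm of their common mean.

Let $\iota'=\ln(8J^2KT^3)$. Each level $\ell\in[J]$ has constants
$$G=2^{-\ell},\qquad\eta=\frac{G^2}{4\iota'},\qquad p_0=16\iota'(G^2KT)^{-1/3}.$$
It stores a rate $p$, initially $p_0$, and vectors $w^1,w^2$, initially zero. Write $\sigma=\eta p\sqrt{KT}$.

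> **Algorithm 3.** In each round, set $A=[K]$. For $\ell=1,\dots,J$, using the variables of level $\ell$:
> 1. If $2Kp>1$, play any arm of $A$ and end the round.
> 2. Let $X$ have rows $\psi(x_{t,a})^\top$ for $a\in A$. Set $\hat y=Xw^1$ and $\tilde y^1=\tilde y^2=0\in\mathbb R^A$.
> 3. Draw at most one pair $(i,a)\in\{1,2\}\times A$, each with probability $p$. If a pair is drawn, play $a$ and set $\tilde y^i_a=y_{t,a}/p$.
> 4. For $i=1,2$, update $w^i\leftarrow w^i-\eta pX^\top(I+XX^\top)^{-1}(Xw^i-\tilde y^i)$.
> 5. If $\langle w^1,w^2\rangle>3\sigma^2$, *restart*: double $p$ and reset both vectors to zero.
> 6. If an arm was played, end the round. Otherwise keep in $A$ only the arms with $\hat y_a\le\min_{a'}\hat y_{a'}+2G$.
>
> If no level plays, play any remaining arm.

**Theorem 4.6 (Adaptation for oblivious contexts).** *Under Assumption 2, for every vector $w$, Algorithm 3 satisfies*
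$$\mathrm{Reg}(T)\le C\log^{3/2}(KT)\Big(\|w\|^{1/2}K^{1/4}T^{3/4}+\sqrt{T\,\mathcal E(w)}+(KT)^{2/3}\Big),$$
*where $\mathcal E(w)=\sum_{t,a}\big(h(x_{t,a})-\langle w,\psi(x_{t,a})\rangle\big)^2$.*

The proof is in Appendix D.2. For $T\ge K^5$, taking $w=w^*$ matches Proposition 4.5 with $L=T$, at every $S$ in its range.

**Remark 4.2.** Let $K=2$ and require regret $\tilde O(T^{3/4})$ at norm $1$. At norm $S=T^{3/8}$, adaptive contexts then force regret $\tilde\Omega(T)$. Oblivious contexts allow $\tilde O(T^{15/16})$.

## 5 Related Work

**Contextual bandits.** For bounded norm and unrestricted dimension, Abe and Long (1999) proved an $O(K^{1/2}T^{3/4})$ upper bound and an $\Omega(K^{1/4}T^{3/4})$ lower bound. Proposition 4.5 is a small-loss version of their block argument. Jin (2026) obtains the factor $K^{1/4}$ in finite dimension by tolerating small prediction errors and counting only large ones. Our fourth-power criterion applies that principle at all scales at once. The independent levels of Algorithm 3 follow Auer (2002) and Chu et al. (2011).

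**Model selection.** Foster, Krishnamurthy and Luo (2020) asked whether contextual bandits can adapt to an unknown complexity. Marinov and Zimmert (2021) found the trade-off for nested finite policy classes. Our lower bound borrows their safe arm and their blocks that end after enough probing. Here the simple instance must itself have small norm, so evidence pooled across blocks must not reveal the complex one. We arrange this by choosing contexts orthogonal to a posterior mean.

Foster, Krishnamurthy and Luo (2019) used estimates of quadratic functionals for model selection, with i.i.d. contexts and an eigenvalue condition. The restart test in Algorithm 3 is in that spirit.

**Regression and step sizes.** The weights $\omega_{t,s}$ are a form of the decorrelating weights of Deshpande et al. (2018), restarted at every $t$. Minimizing a norm subject to residual tests follows Candès and Tao (2007). The dyadic step is the Rademacher–Menshov decomposition, and the telescoping estimates are those of the Widrow–Hoff rule (Cesa-Bianchi et al., 1996). Algorithm 3 uses the affine projection update of Ozeki and Umeda (1984). Tuning a step size by the distance travelled appears in Carmon and Hinder (2022).

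## 6 Conclusion

We determined, up to logarithms, how dimension-free NeuCB regret depends on an unknown NTK norm under adaptive contexts, and we attained the optimal trade-off in polynomial time. For oblivious contexts and $T\ge K^5$, not knowing the norm costs only logarithmic factors.

Our results concern the linearized network. The lower bounds use high-dimensional contexts, and bounds based on $\tilde d$ can be better when $\tilde d$ is small. We have not determined whether the term $(KT)^{2/3}$ in Theorem 4.6 is necessary.

## A Comparison with NeuSquareCB and NeuFastCB

**Proposition A.1.** *Fix any $KT$ distinct contexts, for example any contexts on which the NTK is positive definite. For every learner there is a function $h$, with noiseless outputs, such that $L^*=0$ and $\mathrm{Reg}(T)\ge(1-1/K)T$.*

*Proof.* Independently for each round, choose one context uniformly. Set $h=0$ on it and $h=1$ on the others. The choice in round $t$ is independent of everything the learner has seen, so the expected loss in that round is $1-1/K$. Some realization of $h$ attains at least the average regret. ∎

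Similarly, independent fair labels force $\mathbb E\sum_t(\hat y_t-y_t)^2\ge T/4$, while Deb et al. derive cumulative loss $O(\log T)$. One gap lies in their strong convexity lemma, which bounds the Hessian along a fixed direction. The perturbations contribute a positive semidefinite term of rank only $O(\log m)$ at width $m$, so the bound does not extend to all directions at once.

## B Preliminaries

We use one standard concentration inequality.

**Lemma B.1.** *Let $(Y_r)$ be adapted with $|Y_r|\le1$, and let $\mathbb E_{r-1}$ denote conditional expectation. For $\iota>0$, with probability at least $1-2e^{-\iota}$, for all $n$,*
$$\Big|\sum_{r\le n}(Y_r-\mathbb E_{r-1}Y_r)\Big|\le\sum_{r\le n}\mathbb E_{r-1}Y_r^2+\iota.$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum_{r\le n}(Y_r-\mathbb E_{r-1}Y_r-\mathbb E_{r-1}Y_r^2)$ is a supermartingale. Apply Ville's inequality to it and to its analogue for $-Y_r$. ∎

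## C Proofs for Neural Online Regression (Section 3)

**Lemma C.1.** *For each grid pair:*

*(a) $|\omega_{t,s}|\le\eta$, and every row and column of $\pi$ sums to at most $1$.*

*(b) For every vector $v$ and every $u\le T$,*
$$\sum_{t\in\mathcal T_\mu,\ t\le u}\Big(\langle v,\psi_t\rangle-\sum_{s=t+1}^u\omega_{t,s}\langle v,\psi_s\rangle\Big)^2\le\frac{\|v\|^2}{\eta}.$$

*Proof.* Since $\eta\le1$, for $r\in\mathcal T_\mu$ and any $z$ we have
$$\eta\langle\psi_r,z\rangle^2\le\|z\|^2-\|P_rz\|^2.\tag{2}$$
So each $P_r$ is a contraction, and $|\omega_{t,s}|\le\eta$. Summing (2) with $r=s$ and $z=P_{s-1}\cdots P_{t+1}\psi_t$ gives the row bound. Summing it with $r=t$ and $z=P_{t+1}\cdots P_uv$ gives
$$\eta\sum_{t\in\mathcal T_\mu,\ t\le u}\langle\psi_t,P_{t+1}\cdots P_uv\rangle^2\le\|v\|^2.\tag{3}$$
Taking $v=\psi_s$ and $u=s-1$ gives the column bound. Part (b) follows from (3) and the identity
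$$I-P_{t+1}\cdots P_u=\sum_{s=t+1}^uP_{t+1}\cdots P_{s-1}(I-P_s).\qquad∎$$

**Proof of Theorem 3.1.**

**1. The truth passes every test.** Let $\xi_s=y_s-h_s$. For fixed $t$, the weight $\omega_{t,s}$ is determined before $y_s$ is drawn. Apply Lemma B.1 to $Y_s=\alpha\omega_{t,s}y_s/\eta$ and to $Y_s=\pi_{t,s}y_s/(2\eta)$. Using $y_s^2\le y_s$, $\pi_{t,s}\le\eta$ and $\eta\iota=\alpha^2\mu\le\mu$, we obtain, for all $u$,
$$\Big|\sum_{s\le u}\omega_{t,s}\xi_s\Big|\le\alpha\Big(\mu+\sum_{s\le u}\pi_{t,s}h_s\Big),\qquad
\Big|\sum_{s\le u}\pi_{t,s}\xi_s\Big|\le2\mu+\frac12\sum_{s\le u}\pi_{t,s}h_s.$$
With probability at least $1-\delta$, these hold for all $t$ and all grid pairs. The rest of the proof is deterministic on this event.

The second inequality gives $\sum_{s\le u}\pi_{t,s}h_s\le4\mu+2\sum_{s\le u}\pi_{t,s}y_s$. Inserting this in the first shows that $w^*\in\mathcal C_T$.

It also gives $\sum_{s\le u}\pi_{t,s}y_s\le2\mu+\frac32\sum_{s\le u}\pi_{t,s}h_s$. Since $h_s\le\mu+|e_s|$ on $\mathcal T_\mu$, the right side of (1) is at most
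$$\tau_t:=\alpha\Big(12\mu+3\sum_{s\le T}\pi_{t,s}|e_s|\Big).$$

**2. Feasible vectors agree on the past.** Fix a grid pair. Let $v$ be the difference of two elements of $\mathcal C_u$. Subtracting their tests and applying Lemma C.1(b) gives
$$\sum_{t\in\mathcal T_\mu,\ t\le u}\big(|\langle v,\psi_t\rangle|-2\tau_t\big)_+^2\le\|v\|^2/\eta.\tag{4}$$

**3. Past agreement controls online error.** For $u\le u'$, the vector $w_{u'}$ lies in the convex set $\mathcal C_u$, whose least-norm element is $w_u$. Hence
$$\|w_{u'}-w_u\|^2\le\|w_{u'}\|^2-\|w_u\|^2.$$
Squared displacements over disjoint time intervals therefore sum to at most $S^2$. In the same way, $\|w_T-w^*\|\le S$.

Put $u_j(t)=\min\{T,2^j\lceil t/2^j\rceil\}$, so that $u_0(t)=t$ and $u_{J-2}(t)=T$. Decompose
$$w_{t-1}-w^*=(w_{t-1}-w_t)+\sum_{j=0}^{J-3}\big(w_{u_j(t)}-w_{u_{j+1}(t)}\big)+(w_T-w^*).$$
Each of these $J$ pieces, viewed as a sequence $v_t$, satisfies
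$$\sum_{t\in\mathcal T_\mu}\big(|\langle v_t,\psi_t\rangle|-2\tau_t\big)_+^2\le S^2/\eta.$$
For the first piece this follows from $\sum_t\|w_t-w_{t-1}\|^2\le S^2$. For the last it is (4) with $u=T$.

For piece $j$, group the rounds by the value $u=u_j(t)$. Within a group, $v_t$ is a fixed difference of two elements of $\mathcal C_u$, so (4) applies. The nonempty intervals $(u_j,u_{j+1}]$ of different groups lie in different dyadic blocks of length $2^{j+1}$. They are disjoint, so the bounds add up to at most $S^2/\eta$.

Clipping does not increase the error. By the triangle inequality, there is a nonnegative vector $b$ with
$$|e_t|\le2J\tau_t+b_t\quad(t\in\mathcal T_\mu),\qquad\|b\|_2\le JS/\sqrt\eta.$$

**4. Large errors are rare.** Let $z_t=(|e_t|-\epsilon)_+$ on $\mathcal T_\mu$, and $z_t=0$ elsewhere. By the choice of $\alpha$,
$$2J\tau_t\le\frac\epsilon2+\frac12\sum_s\pi_{t,s}|e_s|\le\epsilon+\frac12(\pi z)_t.$$
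Thus $z\le\frac12\pi z+b$ entrywise. Lemma C.1(a) and the Schur test give $\|\pi\|_{\rm op}\le1$, so $\|z\|_2\le2JS/\sqrt\eta$. Consequently,
$$\#\{t\in\mathcal T_\mu:|e_t|\ge2\epsilon\}\le\frac{4J^2S^2}{\eta\epsilon^2}\le CJ^4\iota S^2\frac{\mu}{\epsilon^4}.\tag{5}$$

Since $D(\hat y_t,h_t)\le|e_t|^3$, rounds with $|e_t|<2/T$ contribute at most $8/T^2$ in total. Assign every other round to the grid pair for which $2\epsilon\le|e_t|<4\epsilon$ and $\mu/2<\max\{\hat y_t,h_t\}\le\mu$. The round is counted in (5) and contributes at most $512\epsilon^4/\mu$. Summing over at most $J^2$ pairs gives $CJ^6\iota S^2$. ∎

## D Proofs for Contextual Bandits (Section 4)

### D.1 Proof of Theorem 4.1

**Lemma D.1.** *Let $\hat y,h\in[0,1]^K$ and let $p$ be as in Algorithm 2. Put $h_*=\min_ah_a$ and $E=\sum_ap_aD(\hat y_a,h_a)$. Then*
$$\sum_ap_ah_a-h_*\le7\kappa h_*+8(KE/\kappa)^{1/3}.$$

*Proof.* If $|\hat y_a-h_a|>\kappa\hat y_a$, then $\hat y_a+h_a\le3|\hat y_a-h_a|/\kappa$. So in all cases
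$$|\hat y_a-h_a|\le\kappa\hat y_a+\big(3D(\hat y_a,h_a)/\kappa\big)^{1/3}.$$
Also $p_a(\hat y_a-\hat y_b)\le\kappa\hat y_b/K$ for every $a$. Jensen's inequality now gives
$$\sum_ap_ah_a\le(1+\kappa)^2\hat y_b+(3E/\kappa)^{1/3}.\tag{6}$$

Let $a^*$ attain $h_*$, and put $u=\hat y_b-h_*$ and $g=\hat y_{a^*}-\hat y_b\ge0$. Suppose $u>\kappa\hat y_b$, which forces $\hat y_b>0$. Then $p_{a^*}\ge\kappa\hat y_b/(K(u+g))$. This also holds if $a^*=b$, because $p_b\ge1/K$. Hence
$$E\ge\frac{\kappa\hat y_b}{K(u+g)}\cdot\frac{(u+g)^4}{2(\hat y_b+g)}\ge\frac{\kappa u^3}{2K}.$$
The last step uses $(u+g)/(\hat y_b+g)\ge u/\hat y_b$, which holds since $u\le\hat y_b$.

Whether or not $u>\kappa\hat y_b$, it follows that $(1-\kappa)\hat y_b\le h_*+(2KE/\kappa)^{1/3}$. Substitute this in (6), and use $(1+\kappa)^2/(1-\kappa)\le1+7\kappa\le9/2$. ∎

Let $E_t$ be the value of $E$ in round $t$. Theorem 3.1 with $\delta=1/T$, together with $D\le1$, gives $\mathbb E\sum_tE_t\le CS^2\log^7T$. By Hölder's inequality,
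$$\mathbb E\sum_tE_t^{1/3}\le T^{2/3}\Big(\mathbb E\sum_tE_t\Big)^{1/3}.$$
Summing Lemma D.1 over the rounds proves the theorem. ∎

### D.2 Proof of Theorem 4.6

Fix $w$ and put $S_*=\|w\|+\mathcal E(w)/\sqrt{KT}$. An *epoch* of a level is a period during which $p$ is constant. Call it *active* if $2Kp\le1$. Since $p_0\ge1/(KT)$, each level has at most $J$ active epochs.

**1. Each epoch sees a fixed design.** Only one output is observed per round. The law of the interaction is therefore unchanged if each epoch of each level has its own independent coins and its own independent copy of all outputs. No level is influenced by higher levels.

Fix an active epoch, and condition on the coins and outputs of lower levels and earlier epochs. The rounds reaching this level from the start of the epoch, and their sets $A$, are now deterministic. Number these rounds $r=1,2,\dots$, with feature matrices $X_r$ and mean vectors $\mathbf h_r$. We analyze the updates as if no restart occurred. The actual epoch is an initial segment of this run.

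Write
$$\beta=\eta p,\qquad M_r=(I+X_rX_r^\top)^{-1},\qquad\Sigma_r=X_r^\top M_rX_r\preceq I.$$
Let $w_n^i$ be the iterates after $n$ updates, and let $\bar w_n$ be their common mean. From $p_0\le p\le1$ we get $G^2KT\ge1$, and substitution gives
$$\sigma\ge4G,\qquad pKT\ge\iota',\qquad4\eta G\sqrt{pKT\iota'}\le\sigma^2/4.\tag{7}$$

**2. The mean iterate.** Put $b_r=X_r\bar w_{r-1}-\mathbf h_r$, $\rho_r=\|b_r\|_\infty$ and $\varepsilon_r=\mathbf h_r-X_rw$. Then $\bar w_r=\bar w_{r-1}-\beta X_r^\top M_rb_r$. Since $M_rX_rX_r^\top M_r\preceq M_r\preceq I$ and $\beta\le1/2$,
$$\begin{aligned}\|\bar w_r-w\|^2-\|\bar w_{r-1}-w\|^2&\le-2\beta b_r^\top M_r(b_r+\varepsilon_r)+\beta^2b_r^\top M_rb_r\\&\le-\beta b_r^\top M_rb_r+2\beta\|\varepsilon_r\|^2.\end{aligned}$$
The diagonal entries of $M_r^{-1}$ are at most $2$, so Cauchy–Schwarz gives $\rho_r^2\le2b_r^\top M_rb_r$. Summing over $r$ and using $\beta=\sigma/\sqrt{KT}$ yields
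$$\|\bar w_n\|^2+\frac\beta2\sum_{r\le n}\rho_r^2\le2S_*\max\{\|\bar w_n\|,\sigma\}.\tag{8}$$

**3. Concentration.** Fix $n$. Let $\Pi_r=(I-\beta\Sigma_n)\cdots(I-\beta\Sigma_{r+1})$, and let $u_{r,a}$ be column $a$ of $\eta\Pi_rX_r^\top M_r$. Then $w_n^i=\sum_{r\le n}U_r^i$, where $U_r^i=y_{r,a}u_{r,a}$ if a pair $(i,a)$ is drawn in round $r$, and $U_r^i=0$ otherwise.

Let $\bar U_r=\mathbb EU_r^i=\beta\Pi_rX_r^\top M_r\mathbf h_r$. Since $\|X_r^\top M_r\|_{\rm op}\le1/2$,
$$\|u_{r,a}\|\le\frac\eta2,\qquad\|\bar U_r\|\le\frac\eta2,\qquad\sum_r\|\bar U_r\|^2\le\frac{\beta^2KT}4=\frac{\sigma^2}4.$$
Moreover,
$$p\sum_{r,a}u_{r,a}u_{r,a}^\top\preceq\eta\sum_r\Pi_r(\beta\Sigma_r)\Pi_r^\top\preceq\eta\sum_r\big(\Pi_r\Pi_r^\top-\Pi_{r-1}\Pi_{r-1}^\top\big)\preceq\eta I.$$

Put $N_r^i=\sum_{r'\le r}(U_{r'}^i-\bar U_{r'})$. For a fixed nonzero vector $z$, apply Lemma B.1 to $Y_r=\sqrt{\iota'/\eta}\,\langle z,U_r^i\rangle/\|z\|$. With probability at least $1-2e^{-\iota'}$,
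$$|\langle z,N_r^i\rangle|\le2\sqrt{\eta\iota'}\,\|z\|=G\|z\|\quad\text{for all }r\le n.\tag{9}$$
We require (9) for both values of $i$, with $z$ equal to $\bar w_n$, to each $u_{r,a}$, and to each row of $X_{n+1}$.

In each round, at most one of $U_r^1,U_r^2$ is nonzero. So $\langle w_n^1,w_n^2\rangle=\sum_{r\ne r'}\langle U_r^1,U_{r'}^2\rangle$. With $V_r^i=N_{r-1}^{3-i}-\bar U_r$, expanding around the means gives
$$\langle w_n^1,w_n^2\rangle-\|\bar w_n\|^2=-\sum_r\|\bar U_r\|^2+\langle\bar w_n,N_n^1+N_n^2\rangle+\sum_{i=1}^2\sum_r\langle U_r^i-\bar U_r,V_r^i\rangle.$$

Let $\chi_r^i$ be the indicator of $\max_a|\langle u_{r,a},V_r^i\rangle|\le\eta G$. It is predictable, and it equals $1$ whenever the required cases of (9) hold. Apply Lemma B.1 to
$$Y_r=\sqrt{\frac{\iota'}{pKT}}\cdot\frac{\chi_r^i\langle U_r^i,V_r^i\rangle}{\eta G}.$$
By (7) we have $|Y_r|\le1$, and the conditional second moments sum to at most $\iota'$. Hence each of the last two sums in the expansion is at most $2\eta G\sqrt{pKT\iota'}$ in absolute value. Using (7) again,
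$$\big|\langle w_n^1,w_n^2\rangle-\|\bar w_n\|^2\big|\le\frac{\sigma^2}2+2G\|\bar w_n\|\le\frac12\|\bar w_n\|^2+\sigma^2.\tag{10}$$

We used Lemma B.1 at most $4KT$ times for each level, epoch and $n$. All these events hold together with probability at least $1-1/T$. Their failure adds at most $1$ to the regret, so we assume them from now on.

**4. Restarts.** If update $n$ causes a restart, then (10) gives $\|\bar w_n\|>\sigma$, and (8) gives $\sigma<2S_*$. Therefore the rate always satisfies
$$p\le\bar p:=\max\big\{p_0,\ 4S_*/(\eta\sqrt{KT})\big\}.$$
If update $n$ causes no restart, then (10) gives $\|\bar w_n\|\le3\sigma$, and (8) gives
$$\sum_{r\le n}\rho_r^2\le12S_*\sqrt{KT}.\tag{11}$$
At most $J^2$ rounds contain a restart. We charge regret $1$ to each of them.

**5. The final regret.** By (9), a level with current bias $\rho$ predicts every arm of its set $A$ to within $G+\rho$. Every arm it keeps therefore has mean at most $\min_Ah+4G+2\rho$. If it discards the best arm of $A$, then the arm with the lowest prediction has mean at most $\min_Ah+2\rho$.

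By induction, an arm played by level $\ell$ in round $t$ has regret at most
$$8\cdot2^{-\ell}+2\sum_{\ell'<\ell}\rho_{t,\ell'},$$
where $\rho_{t,\ell'}$ is the bias of level $\ell'$ in that round. The case in which no level plays is $\ell=J+1$, and there the first term totals at most $1$.

By (11) and Cauchy–Schwarz, the bias terms in rounds without a restart sum to at most $2J\big(12JTS_*\sqrt{KT}\big)^{1/2}$.

While $p\le\bar p$, a level plays with conditional probability at most $\min\{1,2K\bar p\}$. Using $\min\{1,x\}\le\sqrt x$, the expected total of its first terms is at most
$$8GT\min\{1,2K\bar p\}\le C\iota'G^{1/3}(KT)^{2/3}+C\sqrt{\iota'S_*}\,K^{1/4}T^{3/4}.$$
Sum over the levels, and note that $\sqrt{S_*}\,K^{1/4}T^{3/4}\le\|w\|^{1/2}K^{1/4}T^{3/4}+\sqrt{T\mathcal E(w)}$. ∎

## E Proofs of the Lower Bounds

Both proofs use the following embedding. Fix $0<\Delta\le\nu\le1/4$ and orthonormal vectors $\mathbf e,\mathbf e'$. The vectors $u$ and $z$ below lie in a $2KT$-dimensional subspace orthogonal to both.

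A *risky* context with direction $u$, where $\|u\|\le1$, is $\frac12(\mathbf e+u)$. A *safe* context is $\frac12\mathbf e'$. Each presented context is completed to unit norm using a coordinate reserved for it alone. That coordinate has squared value at least $1/2$, so the Gram matrix is at least $I/2$.

Take $\vartheta=2(\nu\mathbf e+(\nu-\Delta)\mathbf e'+z)$. Risky contexts then have mean $\nu+\langle z,u\rangle$, and safe contexts have mean $\nu-\Delta$. If $\|z\|^2\le S^2/8$, then $\|\vartheta\|\le S$.

### E.1 Proof of Theorem 4.3

Put $B=R(1,L)$, $\nu=L/(4T)$ and
$$\Delta=\frac1{128}\min\big\{\nu,(KS^2\nu/B)^{1/3}\big\},\qquad r=4\Delta,\qquad N=\min\big\{T,\lfloor S^2/(8r^2)\rfloor\big\}.$$
It suffices to show $R(S,L)\ge T\Delta/96$. Since $R(S,L)\ge B$, we may assume $B\le T\Delta/4$.

**1. The instances.** Arm $1$ is safe and the others are risky. Give each pair $(j,a)$, with block $j\in[N]$ and risky arm $a$, its own plane. The planes are mutually orthogonal.

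The *null* instance has $z=0$. In the *mixture*, independently for each $j$, draw a uniform risky arm $a_j^\circ$ and a uniform point $z_j$ on the circle of radius $r$ in plane $(j,a_j^\circ)$. Set $z=\sum_jz_j$. The null lies in $\mathcal I(1,L)$, and every member of the mixture lies in $\mathcal I(S,L)$.

**2. The contexts.** The same rule chooses the contexts in all these instances. Every pair is initially *live*. Let $\zeta_s=(y_s-\nu)/(\nu(1-\nu))$, where $y_s$ is the output observed in round $s$. For each pair define
$$Z=r\sum_s\zeta_su_s,\qquad Q=r^2\sum_s\zeta_s^2,\qquad\Lambda(v)=\prod_s\big(1+\zeta_s\langle v,u_s\rangle\big).$$
Here $s$ ranges over past rounds in which the pair was played while live, and $u_s$ was its direction.

A pair is *retired* once $\|Z\|^2+Q\ge1/16$. A block is *closed* once at least half of its pairs are retired. The current block is the first one that is not closed.

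Each live pair of the current block receives a unit direction $u$ in its plane that is orthogonal to $\int v\Lambda(v)\,dv$. The integral is over the circle of radius $r$. Retired pairs receive $u=0$. If all blocks are closed, every risky arm receives $u=0$.

**3. The mixture is indistinguishable from the null.** The likelihood ratio of a history under $z$ against the null is $\prod_j\Lambda_{j,a_j^\circ}(z_j)$. The blocks are therefore independent under the posterior. The posterior mean of the component of $z$ in plane $(j,a)$ is proportional to $\int v\Lambda_{j,a}(v)\,dv$.

That vector is orthogonal to the direction shown. So under the mixture, every risky output is Bernoulli$(\nu)$ given the past, exactly as under the null. By induction, the observed history has the same law in both cases. In particular, the expected number of risky plays is at most $B/\Delta$, since each costs $\Delta$ under the null.

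**4. The blocks rarely run out.** Under the null, playing a live pair increases $\|Z\|^2+Q$ by $2r^2/(\nu(1-\nu))\le3r^2/\nu$ in expectation. The expected number of retired pairs is thus at most $48r^2B/(\nu\Delta)$.

If $N=T$, every round has a current block. Otherwise $N\ge S^2/(16r^2)$, and closing all blocks takes at least $NK/4$ retirements. By Markov's inequality, this has probability at most
$$\frac{192r^2B}{\nu\Delta NK}\le3\cdot2^{18}\,\frac{\Delta^3B}{\nu KS^2}\le\frac38.$$
So the expected number of rounds that have a current block and a safe play is at least $5T/8-B/\Delta\ge T/4$.

**5. The safe arm is costly.** We have $r|\zeta_s|\le r/\nu\le1/4$. The retirement rule therefore keeps $\|Z\|\le1/2$ and $Q\le1/8$ for every pair at all times. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, every $v$ on the circle satisfies
$$|\ln\Lambda(v)|\le\|Z\|+Q<\ln2.$$
Hence the posterior of $(a_j^\circ,z_j)$ always has density at least $1/4$ with respect to its prior.

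In the current block at least half of the pairs are live. For each, one third of the circle satisfies $\langle v,u\rangle\le-r/2$. So with posterior probability at least $1/24$, some arm has mean at most $\nu-2\Delta$, and a safe play costs at least $\Delta$.

The learner's action is independent of $z$ given the history. The average regret under the mixture is therefore at least $(T/4)(\Delta/24)$, and some member of the mixture attains this. ∎

### E.2 Proof of Proposition 4.5

Let $\nu_0=(KS^2/T)^{1/3}\le1$. The target bound is of order $T\max\{\nu_0,(\nu_0^3L/T)^{1/4}\}$. We choose parameters in two cases.

- If $L<\nu_0T$, take $\nu=\Delta=\nu_0/16$.
- Otherwise take $\nu=L/(4T)$ and $\Delta=(\nu_0^3\nu)^{1/4}/16$, so that $\Delta\le\nu/2$.

In both cases it suffices to prove regret at least $T\Delta/4$.

Split time into blocks of $n=\lfloor K\nu/(32\Delta^2)\rfloor\ge1$ rounds, the last possibly shorter. All arms are risky. Each pair of a block and an arm has its own unit direction, and these directions are mutually orthogonal. Independently in each block, choose a uniform arm and give $z$ the coordinate $-\Delta$ along its direction. Then $L^*=T(\nu-\Delta)\le L$ and
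$$\|z\|^2\le\Delta^2+64T\Delta^4/(K\nu)\le S^2/8.$$

Fix a block and condition on the earlier history. Let $\mathbb P_a$ be the law of the block when $a$ is the chosen arm. Let $\mathbb P_0$ be its law when all means are $\nu$, and let $n_a$ be the expected number of plays of $a$ under $\mathbb P_0$.

In the first case, coupling gives $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\Delta n_a$. In the second, one play of $a$ contributes KL divergence at most $4\Delta^2/\nu$, so Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{2n_a\Delta^2/\nu}$.

Since $\sum_an_a\le n$, the average over $a$ is at most $1/4$ in both cases. The chosen arm is thus played in an expected fraction at most $1/K+1/4\le3/4$ of the block. Summing over blocks gives average regret at least $T\Delta/4$. ∎
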